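\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\B}{\mathcal{B}_T}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}

\title{Online Ranking with Top-$k$ Feedback:\\ The Minimax Regret in All Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner ranks $m$ objects in each of $T$ rounds and sees the relevance of only the first $k$. \citet{ZT23} found the exponent of $T$ in the minimax regret for Pairwise Loss, Discounted Cumulative Gain and Precision@n. We determine the minimax regret for these three measures up to universal constants, for all $m$, $k$, $n$ and $T$. For Pairwise Loss it is of order $\min\{m^2T,\ m^2\sqrt{mT/k}+(m-k-1)_+^2T^{2/3}\}$. We also give an explicit formula for the minimax regret of every measure with nonincreasing position weights. The formula is accurate within a factor $O(\log^{5/2}m)$, uniformly in the weights, in $k$ and in $T$. All upper bounds come from one algorithm, which solves convex programs of size polynomial in $m$.
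\end{abstract}

\section{Introduction}

A search or recommendation system is judged on the whole list it displays, but it can usually obtain relevance judgments for only a few entries. \citet{CT17} modeled this as a repeated game with \emph{top-$k$ feedback}. The learner orders $m$ objects, an adversary assigns their relevance, and the learner is told the relevance of the $k$ objects it placed first. To learn about an object, the learner must move it near the top, which may lower the quality of the list.

The difficulty of this game is measured by its minimax regret. \citet{CT17} gave an efficient algorithm with regret $O(\mathrm{poly}(m)T^{2/3})$ for Pairwise Loss (PL), Discounted Cumulative Gain (DCG) and Precision@n (P@n). \citet{ZT23} then settled the exponent of $T$ for every $k$. For PL and DCG it is $2/3$ if $k\le m-2$ and $1/2$ otherwise. For P@n it is always $1/2$, and their algorithm has regret $O(mK\sqrt{T\log K})$, where $K=n\binom mn$. They left lower bounds in terms of $m$ and $n$ open.

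These exponents come from the classification of finite partial monitoring games \citep{B14,LS19}, which treats the size of the game as a constant. A ranking game has $m!$ actions, so this leaves much undecided. For example, the classification does not distinguish $k=1$ from $k=m-2$, and it does not say at which horizon the rate $T^{2/3}$ takes over. More quantitative bounds exist for general and for linear partial monitoring \citep{LS20,KLK23,DEC25}, but they are stated through the number of actions or through constants of the game that remain to be evaluated. Explicit rates are known for full feedback \citep{KWK10,A14} and for some special cases of P@n, which we review in Section~\ref{sec:pn}.

\textbf{Our contributions:} We prove upper and lower bounds for PL, DCG and P@n that match up to universal constants for all parameter values. We also characterize the minimax regret for arbitrary nonincreasing position weights, up to a factor polylogarithmic in $m$ alone. The proofs do not use the classification theorem. They rest on an exact formula for the price of observing objects from the lower part of a list, and on a randomized ranking that pays this minimum price at all depths simultaneously.

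\section{Notations and Problem Setup}

Proofs are given in the appendix.

We use the model of \citet{CT17} and \citet{ZT23}. Let $m\ge2$, $1\le k\le m$, $T\ge1$ and $[m]=\{1,\dots,m\}$. A ranking is a permutation $\sigma$ of $[m]$, where $\sigma(i)$ is the object in position $i$. Thus $\sigma([n])$ is the set of the first $n$ objects. An oblivious adversary fixes $R_1,\dots,R_T\in\{0,1\}^m$. In round $t$ the learner, who knows $T$, draws a ranking $\sigma_t$ and observes $R_t(i)$ for $i\in\sigma_t([k])$. For a gain function $G$, the regret and the minimax regret are
\[
\Reg_T=\max_\sigma\sum_{t=1}^TG(\sigma,R_t)-\E\sum_{t=1}^TG(\sigma_t,R_t),
\qquad
\Reg_T^*=\inf_{\text{learner}}\ \max_{R_1,\dots,R_T}\Reg_T .
\]
Our upper bounds also hold for graded relevance $R_t\in[0,1]^m$.

Logarithms are natural unless a base is shown. We put $L=\log(em)$ and $x_+=\max\{x,0\}$. We write $x\lesssim y$ if $x\le Cy$ for a universal constant $C$, and $x\asymp y$ if $x\lesssim y\lesssim x$.

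\section{Ranking Measures}

We consider all gains of the form
\[
G(\sigma,R)=\sum_{i=1}^m w_iR(\sigma(i)),\qquad w_1\ge\dots\ge w_m,\quad w_1>w_m .
\]
Adding a constant to all weights does not change the regret, so we normalize $w_m=0$.

\textbf{Pairwise Loss (PL) and Sum Loss (SL).} PL counts the pairs in which an irrelevant object precedes a relevant one, and $SL(\sigma,R)=\sum_i iR(\sigma(i))$. The two have the same regret \citep{A14}, namely that of the weights $w_i=m-i$.

\textbf{Discounted Cumulative Gain (DCG).} Here $w_i=1/\log_2(1+i)-1/\log_2(1+m)$.

\textbf{Precision@n (P@n).} Here $1\le n<m$, and $w_i$ is $1$ for $i\le n$ and $0$ otherwise.

For $1\le n<m$ define the \emph{gap} $a_n=w_n-w_{n+1}$, and let $r_n=\min\{n,m-n\}$. Then $G=\sum_na_n\,\mathrm{P@}n$. Any two sets of size $n$ differ by at most $r_n$ exchanges. Hence every strategy satisfies
\begin{equation}\label{eq:trivial}
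\Reg_T\le TD_0,\qquad\text{where } D_0=\sum_na_nr_n .
\end{equation}

\section{Summary of Results}

The following hold for all $m$, $k$, $n$ and $T$.
\begin{enumerate}
\item For PL and SL,
\begin{equation}\label{eq:pl}
\Reg_T^*\asymp\min\Big\{m^2T,\ m^2\sqrt{mT/k}+(m-k-1)_+^2\,T^{2/3}\Big\}.
\end{equation}
\item For DCG,
\begin{equation}\label{eq:dcg}
\Reg_T^*\asymp\frac1{\log^2m}\min\bigg\{mT,\ m\sqrt{\frac{mT}k}+\Big(\frac{(m-k-1)_+^5\,\log m\,\log(m/k)}{m^2\log(2k)}\Big)^{1/3}T^{2/3}\bigg\}.
\end{equation}
\item For P@n, with $r=\min\{n,m-n\}$,
\begin{equation}\label{eq:pn}
\Reg_T^*\asymp r\min\bigg\{T,\ \sqrt{T\Big(\frac mk+\log\frac mr\Big)}\bigg\}.
\end{equation}
\item For arbitrary weights, $\B/256\le\Reg_T^*\le24\log^{5/2}(em)\,\B$, with $\B$ given explicitly by \eqref{eq:B}.
\item Algorithm~\ref{alg} attains these upper bounds using convex programs in $O(m^2)$ variables.
\end{enumerate}

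\section{Minimax Regret for General Position Weights}\label{sec:general}

\subsection{The Price of Observation}

Let $W(j)=w_1+\dots+w_j=\sum_na_n\min\{n,j\}$, and extend $W$ to $[0,m]$ by linear interpolation. The \emph{shortfall} of a ranking $\sigma$ on a set $S$ is
\begin{equation}\label{eq:g}
g(\sigma,S)=W(|S|)-\sum_{i\in S}w_{\sigma^{-1}(i)}=\sum_na_n\Big[\min\{n,|S|\}-|S\cap\sigma([n])|\Big].
\end{equation}
This is the gain that $\sigma$ gives up when $S$ is the set of relevant objects. The $n$-th bracket lies in $[0,r_n]$.

Suppose that $j$ objects are known to be relevant, and that the learner wants to observe $Q$ of the others per round. The next definition gives the smallest shortfall at which this can be done.

\begin{defn}[Price of observation]
For $0\le j<m$ and $0\le Q\le\min\{k,m-j\}$, let
\[
c_j(Q)=\begin{cases}0,&Q\le k-j,\\ W(j)+W(k)-W(k-Q)-W(j+Q),&Q\ge k-j.\end{cases}
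\]
\end{defn}

\begin{lem}[Properties of the price]\label{lem:price}
\leavevmode
\begin{enumerate}
\item[(a)] The function $c_j$ is convex and nondecreasing, and it vanishes on $[0,(k-j)_+]$. For each integer $h>(k-j)_+$ in its domain, it is linear on $[h-1,h]$ with slope $w_{k+1-h}-w_{j+h}$.
\item[(b)] If $|S|=j$, then $g(\sigma,S)\ge c_j(|\sigma([k])\setminus S|)$. Equality holds if the members of $S$ come first both within the top $k$ positions and within the remaining positions.
\item[(c)] For $0\le\theta\le1$, we have $c_j(\theta k(m-j)/m)\le\theta D_0$.
\end{enumerate}
\end{lem}

One distribution over rankings attains this price for every $j$. It is built by systematic sampling \citep{M49}.

\begin{lem}[Paying all prices at once]\label{lem:sample}
Let $q\in[0,1]^m$ satisfy $\sum_iq_i\le k$, and put $Q_j=\sum_{i>j}q_i$. There is a random ranking $\sigma$ such that $\Pr(i\in\sigma([k]))\ge q_i$ for all $i$, and $\E\,g(\sigma,[j])=c_j(Q_j)$ for all $0\le j<m$.
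\end{lem}

\subsection{Characterization Theorem}

We next measure how much is at stake below position $j$. For $0\le j\le m-2$, let
\[
d_j=\max_{1\le s\le(m-j)/2}s\,(w_{j+s}-w_{m+1-s}),
\]
where $s$ ranges over integers. Define
\begin{equation}\label{eq:B}
\B=\max_{0\le j\le m-2}\min\{Td_j,\Lambda_j\},\qquad
\Lambda_j=\inf_{0<Q\le\min\{k,m-j\}}\bigg\{Tc_j(Q)+d_j\sqrt{\frac{T(m-j)}Q}\bigg\}.
\end{equation}
The two terms of $\Lambda_j$ are the cost of making $Q$ observations per round and the cost of the estimation error that remains. Since $c_0=0$, we have $\Lambda_0=d_0\sqrt{Tm/k}$.

\begin{thm}[Minimax regret for arbitrary weights]\label{thm:general}
For all weights and all $m,k,T$,
\[
\tfrac1{256}\,\B\le\Reg_T^*\le24\log^{5/2}(em)\,\B .
\]
\end{thm}

\begin{cor}[Exponent of $T$]\label{cor:exp}
Fix $m$, $k$ and the weights. As $T\to\infty$, the minimax regret is $\Theta(T^{2/3})$ if $w_k,\dots,w_m$ take at least three distinct values, and $\Theta(T^{1/2})$ otherwise.
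\end{cor}

\textbf{Discussion.} Corollary~\ref{cor:exp} contains both classifications of \citet{ZT23}, for strictly monotone weights and for P@n. It also covers measures outside these classes. For instance, DCG truncated at position $n<m$ has exponent $1/2$ exactly when $k\ge n$. Some logarithmic factor is needed in Theorem~\ref{thm:general}: for P@1 with $k=m$ and $T\ge\log m$, we have $\B=\sqrt T$ and $\Reg_T^*\asymp\sqrt{T\log m}$. We do not claim that the power $5/2$ is optimal. The next two sections close the gap for PL, DCG and P@n.

\section{Minimax Regret Rates for PL, SL and DCG}\label{sec:regular}

We treat these measures together through a condition on their gaps.

\begin{ass}[Regular gaps]\label{ass}
There is a constant $C_0$ such that $0<a_{n'}\le a_n\le C_0(n'/n)^{3/2}a_{n'}$ whenever $1\le n\le n'<m$.
\end{ass}

\begin{thm}[Minimax regret for regular gaps]\label{thm:regular}
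Under Assumption~\ref{ass}, put $\alpha=w_{m-1}-w_m$ and $\Delta=w_k-w_m$. Then, with constants that depend only on $C_0$,
\[
\Reg_T^*\asymp\min\Big\{\alpha m^2T,\ \alpha m^2\sqrt{mT/k}+\big(\alpha^2\Delta\,(m-k-1)_+^5\big)^{1/3}T^{2/3}\Big\}.
\]
\end{thm}

\begin{cor}[Rates for PL, SL and DCG]\label{cor:pl}
The minimax regret is given by \eqref{eq:pl} for PL and SL, and by \eqref{eq:dcg} for DCG.
\end{cor}

\textbf{Discussion.} Consider PL with $m\ge3$. For $k\le m/2$, the rate is $m^2T^{2/3}$ as soon as $T\ge(m/k)^3$. So at long horizons, seeing half of the list is only a constant factor better than seeing its first entry. For $m/2\le k\le m-2$, the rate is the full feedback rate $m^2\sqrt T$ until $T$ reaches order $(m/(m-k))^{12}$. In particular, the game with $k=m-2$ is hard in the sense of partial monitoring, but this becomes visible only after about $m^{12}$ rounds.

\section{Minimax Regret Rate for P@n}\label{sec:pn}

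P@n has a single nonzero gap, so it needs a separate argument.

\begin{thm}[Minimax regret for P@n]\label{thm:pn}
For all $1\le n<m$, $1\le k\le m$ and $T\ge1$, the minimax regret for P@n is given by \eqref{eq:pn}.
\end{thm}

\textbf{Discussion.} For $k=1$, the bound $O(mK\sqrt{T\log K})$ of \citet{ZT23}, with $K=n\binom mn$, becomes $O(r\sqrt{mT})$. Several special cases of Theorem~\ref{thm:pn} have been studied under other names, and our contribution is the rate over the whole parameter range. The case $k=m$ is subset selection with full information \citep{KWK10}. The case $k=n$ is the semi-bandit problem, where the bound $O(\sqrt{nmT})$ is due to \citet{ABL14}. The case $n=1$ is prediction with limited advice \citep{S14}. \citet{ALK20} obtain $O(n\sqrt{mT\log m})$ when one uniformly random selected object is observed, which top-1 feedback can simulate. \citet{CP26} prove $\Omega(n\sqrt{mT})$ in that model for $m\ge2n$. Our lower bound also applies to learners that choose which objects to observe.

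\section{Efficient Algorithm for Obtaining the Minimax Regret Rates}\label{sec:algo}

The algorithm runs one copy of follow-the-regularized-leader for each cutoff $n$ with $a_n>0$. Sums over $n$ below range over these cutoffs. The copies jointly propose an expected weight $\bar x_i$ for each object. The algorithm then chooses a distribution over rankings that balances closeness to this proposal against the variance of its estimates. This step follows the exploration-by-optimization principle of \citet{LS20}; see \citet{DEC25} for linear games. In our setting it can be carried out over doubly stochastic matrices.

Let $\omega:[0,1]\to[0,\infty)$ be one of the three strictly concave functions in Theorem~\ref{thm:upper} below, and let $\Omega(x)=\sum_i\omega(x_i)$. For a temperature $\beta>0$, define
\[
x^n(Z,\beta)=\mathop{\rm argmin}_{x\in\mathcal H_n}\{Z\cdot x-\beta\Omega(x)\},\qquad
\mathcal H_n=\Big\{x\in[0,1]^m:\sum_ix_i=n\Big\}.
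\]
Since $\mathcal H_n$ meets $(0,1)^m$, no coordinate of the minimizer lies at an endpoint where $\omega'$ is infinite. In particular, all its coordinates are positive. For scalars $x$ and $z$, put
\[
\psi_\beta(x,z)=\max_{x'\in[0,1]}\{z(x-x')-\beta B(x',x)\},\qquad B(x',x)=\omega(x)+\omega'(x)(x'-x)-\omega(x').
\]
Given temperatures $\beta_n$ and points $x^n\in\mathcal H_n$, we call vectors $v>0$ and $\underline p\ge0$ a \emph{certificate} if
\begin{equation}\label{eq:cert}
\sum_na_n\psi_{\beta_n}(x_i^n,z)\le v_iz^2\qquad\text{for all $i$ and all $z\ge0$ with }z\underline p_i\le1 .
\end{equation}
In a doubly stochastic matrix $X$, the entry $X_{il}$ is the probability that object $i$ is in position $l$. Object $i$ is then observed with probability $p_i(X)=\sum_{l\le k}X_{il}$.

\begin{algorithm}[ht]
\caption{Ranking by cutoffs}\label{alg}
\begin{algorithmic}[1]
\State Set $Z_0=0$ and $\beta_{n,0}=0$ for all $n$.
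\For{$t=1,\dots,T$}
\State Choose positive $\beta_{n,t}\ge\beta_{n,t-1}$. Set $x_t^n=x^n(Z_{t-1},\beta_{n,t})$ and $\bar x_t=\sum_na_nx_t^n$.
\State Choose a certificate $(v_t,\underline p_t)$.
\State Among doubly stochastic $X$ with $p(X)\ge\underline p_t$ and $p(X)>0$, let $X_t$ minimize
\[
J_t(X)=\sum_i\big(\bar x_{t,i}-(Xw)_i\big)_++\sum_i\frac{v_{t,i}}{p_i(X)}.
\]
\State Play a random ranking $\sigma_t$ with marginals $X_t$.
\State Set $\hat\ell_{t,i}=(1-R_t(i))/p_i(X_t)$ for $i\in\sigma_t([k])$, and $\hat\ell_{t,i}=0$ otherwise.
\State Set $Z_t=Z_{t-1}+\hat\ell_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lem}[Regret decomposition]\label{lem:ftrl}
Algorithm~\ref{alg} satisfies
\[
\Reg_T\le\E\Big[\sum_na_n\Pi_n+\sum_tJ_t(X_t)\Big],\qquad
\Pi_n=\sum_t\int_{\beta_{n,t-1}}^{\beta_{n,t}}\Omega\big(x^n(Z_{t-1},\beta)\big)\,d\beta .
\]
This holds for any feasible matrices $X_t$, whether or not they minimize $J_t$.
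\end{lem}

To bound $J_t$, fix a round and drop the index $t$. Given a labeling of the objects by $1,\dots,m$, define
\begin{equation}\label{eq:delta}
\delta_{n,j}=\min\{n,j\}-\sum_{i\le j}x_i^n=\sum_{i>j}x_i^n-(n-j)_+\in[0,r_n],\qquad
\tau_j=\sum_na_n\delta_{n,j}\in[0,D_0].
\end{equation}
Thus $\tau_j$ is the shortfall that the proposal already has on $[j]$. It can be spent on observations at no further cost. For $\lambda\ge0$, we call $q\in[0,1]^m$ \emph{$\lambda$-affordable} if $\sum_iq_i\le k$ and
\[
c_j(Q_j)\le\tau_j+\lambda\quad\text{for }1\le j<m,\qquad\text{where }Q_j=\sum_{i>j}q_i .
\]
Since $c_j$ is convex, an average of $\lambda$-affordable vectors is $\lambda$-affordable.

\begin{lem}[Value of the program]\label{lem:value}
Suppose that for every labeling there is a $\lambda$-affordable $q$ with $q>0$, $q\ge\underline p$ and $\sum_iv_i/q_i\le V$. Then the program in Algorithm~\ref{alg} has a minimizer, and its value is at most $\lambda+V$.
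\end{lem}

Let $\mathsf h(x)=-x\log x-(1-x)\log(1-x)$ be the binary entropy.

\begin{thm}[Upper bounds]\label{thm:upper}
Each of the following bounds either holds for every strategy by \eqref{eq:trivial}, or is attained by Algorithm~\ref{alg} with the temperatures and certificates given in the proof.
\begin{enumerate}
\item[(a)] For any weights, with $\omega=\mathsf h$, we have $\Reg_T\le24L^{5/2}\B$.
\item[(b)] For any weights, take $\omega(x)=-x\log x$. Let $\Gamma=\sum_na_nn\log(em/n)$, $u=m-k$ and, if $u\ge2$, $\Gamma'=\min\{\Gamma,uw_{k+1}\}$. If $u\le1$, then $\Reg_T\le4\Gamma\sqrt{Tm/k}$. If $u\ge2$, then for any chosen $0<Q\le\min\{k,u\}$,
\[
\Reg_T\le13\,\Gamma\sqrt{Tm/k}+4\,\Gamma'\sqrt{Tu/Q}+TQ\,w_{k+1-\lceil Q\rceil}.
\]
\item[(c)] For P@n, let $r=r_n$ and $A=\sqrt{rm}/k$. Take $\omega(x)=\mathsf h(x)+A(4\sqrt y-x\log x)$, where $y=x$ if $n\le m/2$ and $y=1-x$ otherwise. Then
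\[
\Reg_T\le7r\sqrt{T\big(\log(em/r)+5m/k\big)}.
\]
\end{enumerate}
\end{thm}

\textbf{Discussion.} A round requires at most $m-1$ separable convex minimizations, one second-order cone program in $O(m^2)$ variables, and a Birkhoff decomposition. Part (a) adds a monotone one-dimensional search for each temperature. As is usual, we treat these subproblems as solved exactly. The method covers $k=m-1$, for which \citet{ZT23} did not give an efficient algorithm for PL or DCG. For P@n the proof gives an explicit sampling rule, so one separable minimization and $O(m)$ further operations suffice for every $n$. The algorithm of \citet{ZT23} keeps a distribution over $n\binom mn$ actions.

Some ingredients have precedents. Part (a) uses learning rates that depend on the entropy of the iterates, as \citet{ITH22} do in a different way. Part (b) uses the regularizer of \citet{KWK10}. Part (c) combines square-root and entropy regularizers, as in \citet{ZLW19}, and uses square-root sampling probabilities, as in \citet{AMS12}.

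\section{Conclusion}

We have determined the minimax regret of online ranking with top-$k$ feedback up to universal constants for PL, DCG and P@n, and up to a factor $O(\log^{5/2}m)$ for all nonincreasing position weights. The same price function $c_j$ governs the lower bound and the algorithm. A formula that is accurate up to a universal constant for every weight vector remains open.

\appendix

\section{Proofs for Section \ref{sec:general}}

The upper bounds in Appendices A--C use Theorem~\ref{thm:upper}. Its proof, in Appendix~\ref{app:algo}, uses only Lemmas~\ref{lem:price}, \ref{lem:sample}, \ref{lem:ftrl} and~\ref{lem:value}.

\begin{proof}[\bf Proof of Lemma \ref{lem:price}]
(a) The second expression for $c_j$ vanishes at $Q=(k-j)_+$, and differentiating it gives the stated slopes. They are nondecreasing in $h$. They are nonnegative because $k+1-h\le j$.

(b) Let $Q=|\sigma([k])\setminus S|$. Then $S$ has $k-Q$ members in the top $k$ positions and $j-k+Q\ge0$ members below. Their total weight is at most $W(k-Q)+W(j+Q)-W(k)$, with equality in the stated case.

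(c) For a uniformly random $\sigma$, the mean of $|\sigma([k])\setminus[j]|$ is $k(m-j)/m$. By (b), Jensen's inequality and $g\le D_0$, the claim holds for $\theta=1$. Convexity and $c_j(0)=0$ give the general case.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:sample}]
Let $P_j=\min\{j,k-Q_j\}$ for $0\le j\le m$. Then $P_0=0$, $P_m=k$ and $q_i\le P_i-P_{i-1}\le1$. Draw $\xi$ uniformly from $[0,1)$ and set
\[
O=\{i:\lfloor P_i+\xi\rfloor>\lfloor P_{i-1}+\xi\rfloor\}.
\]
Then $|O\cap[j]|=\lfloor P_j+\xi\rfloor$, which has mean $P_j$. So $|O|=k$ and $\Pr(i\in O)=P_i-P_{i-1}\ge q_i$.

Let $\sigma$ list $O$ in increasing order, followed by the other objects in increasing order. By Lemma~\ref{lem:price}(b), $g(\sigma,[j])=c_j(k-\lfloor P_j+\xi\rfloor)$. The argument takes at most two consecutive integer values, and $c_j$ is linear between them. Hence
\[
\E\,g(\sigma,[j])=c_j(k-P_j)=c_j(\max\{k-j,Q_j\})=c_j(Q_j).\qedhere
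\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:general}]
The upper bound is Theorem~\ref{thm:upper}(a). For the lower bound we combine Lemma~\ref{lem:price} with the change-of-measure method of \citet{ACFS02}. As in \citet{CP26}, we compare a planted set with the same set minus one element.

Fix $j$ with $d_j>0$, and let $s$ attain the maximum that defines $d_j$. Put
\[
N=m-j,\qquad h=\lfloor N/2\rfloor,\qquad\Lambda=\min\{Td_j,\Lambda_j\},\qquad\epsilon=\frac{\Lambda}{32Td_j}\le\frac1{32}.
\]
Let a strategy have worst-case regret $\Reg$. We show that $\Reg\ge\Lambda/256$, and we may assume $\Reg\le\Lambda/8$.

\emph{Step 1: the instances.} The integer intervals $I_+=[j+s,j+h]$ and $I_-=[m-h,m-s]$ cover $[j+s,m-s]$, and $d_j=s\sum_{n=j+s}^{m-s}a_n$. Choose a sign $\zeta$ with $s\sum_{n\in I_\zeta}a_n\ge d_j/2$.

Call the objects $j+1,\dots,m$ \emph{low}. For a set $U$ of low objects, let all relevances be independent Bernoulli variables, with mean $1$ on $[j]$, mean $\frac12+\zeta\epsilon$ on $U$, and mean $\frac12$ elsewhere. Let $P_U$ be the law of the rankings and the feedback, and $\E_U$ its expectation. The expected gain of $\sigma$ falls short of the best expected gain by
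\begin{equation}\label{eq:inst}
\begin{cases}
(\frac12-\epsilon)\,g(\sigma,[j])+\epsilon\,g(\sigma,[j]\cup U),&\zeta=+,\\[2pt]
\frac12\,g(\sigma,[j])+\epsilon\,g(\sigma,[m]\setminus U),&\zeta=-.
\end{cases}
\end{equation}
Under each $P_U$, the expected sum of \eqref{eq:inst} over $\sigma_1,\dots,\sigma_T$ is at most $\Reg$.

\emph{Step 2: few low objects are observed.} Let $T\bar Q$ be the expected number of observations of low objects under $P_U$. By \eqref{eq:inst}, Lemma~\ref{lem:price}(b) and Jensen's inequality, $Tc_j(\bar Q)\le4\Reg\le\Lambda/2$. If $\bar Q>0$, the definition of $\Lambda_j$ then gives $d_j\sqrt{TN/\bar Q}\ge\Lambda/2$. So for every $U$,
\begin{equation}\label{eq:few}
T\bar Q\le\frac{4T^2d_j^2N}{\Lambda^2}=\frac N{256\epsilon^2}.
\end{equation}

\emph{Step 3: the planted set is not found.} Let $H_t$ consist of the $h$ low objects that $\sigma_t$ ranks highest if $\zeta=+$, and of the $h$ that it ranks lowest if $\zeta=-$. Let $F_i$ be the fraction of rounds in which $i\in H_t$. Draw uniformly a set $V$ of $s-1$ low objects and two distinct low objects $i,i'\notin V$. Put $U=V\cup\{i\}$.

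The divergence from a Bernoulli law of mean $\frac12$ to one of mean $\frac12\pm\epsilon$ is $-\frac12\log(1-4\epsilon^2)\le3\epsilon^2$. By the chain rule, $\mathrm{KL}(P_V\|P_U)$ is at most $3\epsilon^2$ times the expected number of observations of $i$ under $P_V$. Given $V$, the object $i$ is uniform over at least $N/2$ choices. So \eqref{eq:few}, applied to $V$, bounds the mean divergence by $6/256$. By Pinsker's and Jensen's inequalities, the mean total variation distance between $P_V$ and $P_U$ is at most $\sqrt{3/256}<1/8$.

Let $\phi$ and $\phi'$ be the means of $\E_UF_i$ and $\E_UF_{i'}$ over the draw. The means of $\E_VF_i$ and $\E_VF_{i'}$ are equal by symmetry of the draw, so $|\phi-\phi'|\le1/4$. Given $U$, the object $i$ is uniform on $U$, and $i'$ is uniform on the other low objects. Hence $s\phi+(N-s)\phi'=h\le N/2$. It follows that $\phi\le3/4$. Thus the mean of $\E_U\sum_t|U\setminus H_t|$ is at least $Ts/4$.

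\emph{Step 4: the resulting regret.} Consider the second shortfall in \eqref{eq:inst}, at $\sigma=\sigma_t$. We claim that for $n\in I_\zeta$, its $n$-th bracket in \eqref{eq:g} is at least $|U\setminus H_t|$.

If $\zeta=+$, the bracket counts the members of $[j]\cup U$ outside the top $n$. Suppose that $b$ members of $[j]$ are outside. Then the top $n$ contains $n-j+b\le h+b$ low objects, and at most $b$ of them are not in $H_t$. The bracket is therefore at least $b+(|U\setminus H_t|-b)$.

If $\zeta=-$, the bracket equals $|U\cap\sigma_t([n])|$. Every low object outside $H_t$ has position at most $m-h\le n$. This proves the claim.

Averaging over $U$ gives
\[
\Reg\ge\epsilon\,\frac{Ts}4\sum_{n\in I_\zeta}a_n\ge\frac{\epsilon Td_j}8=\frac\Lambda{256}.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:exp}]
For $j\ge k$, Lemma~\ref{lem:price}(a) gives $c_j(Q)\ge Q(w_k-w_{j+1})$, with equality for $Q\le1$. Since $x+y\ge x^{1/3}y^{2/3}$ for $x,y\ge0$,
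\begin{equation}\label{eq:23}
\Lambda_j\ge\big(T^2d_j^2(m-j)(w_k-w_{j+1})\big)^{1/3}\qquad(j\ge k).
\end{equation}
The choice $Q=T^{-1/3}$ shows that $\Lambda_j=O(T^{2/3})$ for every $j$. If $w_k,\dots,w_m$ take at least three values, then some $j\ge k$ has $w_k>w_{j+1}>w_m$, and \eqref{eq:23} gives $\B=\Theta(T^{2/3})$. Otherwise every $j$ has $d_j=0$ or $c_j(1)=0$, so $\B=O(\sqrt T)$. The term $j=0$ is $\Theta(\sqrt T)$. Now apply Theorem~\ref{thm:general}.
\end{proof}

\section{Proofs for Section \ref{sec:regular}}

\begin{proof}[\bf Proof of Theorem \ref{thm:regular}]
Constants in this proof may depend on $C_0$. Let $u=m-k$. For $u\ge2$, put $Y=(\alpha^2\Delta u^5T^2)^{1/3}$, which has the order of the last term in the theorem.

Assumption~\ref{ass} gives $\alpha\le a_n\le C_0\alpha(m/n)^{3/2}$. Also, $\sum_{n\le m}n^{-1/2}\log(em/n)\le6\sqrt m$ by comparison with an integral. In the notation of Theorem~\ref{thm:upper}(b), we obtain
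\begin{equation}\label{eq:reg}
D_0\le\Gamma\lesssim\alpha m^2,\qquad\text{and}\qquad\Delta\lesssim\alpha u\ \text{ if }u\le m/2 .
\end{equation}

\emph{Upper bound.} The bound $O(\alpha m^2T)$ follows from \eqref{eq:trivial}. For $u\le1$, the other bound follows directly from Theorem~\ref{thm:upper}(b). Let $u\ge2$. By \eqref{eq:reg}, we have $\Gamma'\lesssim\alpha u^2$ whether or not $u\le m/2$. Take
\[
Q=\tfrac12\min\{k,\ u,\ Y/(T\Delta)\}.
\]
The difference $w_{k+1-\lceil Q\rceil}-w_k$ is a sum of at most $Q$ gaps with indices in $[k/2,k]$, each of which is $\lesssim a_k$. On the other hand, $\Delta$ includes $\min\{k,u\}$ gaps with indices in $[k,2k]$, each of which is $\gtrsim a_k$. Hence $w_{k+1-\lceil Q\rceil}\lesssim\Delta$. Theorem~\ref{thm:upper}(b) now gives
\[
\Reg_T\lesssim\alpha m^2\sqrt{\frac{Tm}k}+\alpha u^2\sqrt{\frac{Tu}{\min\{k,u\}}}+\alpha u^2\sqrt{\frac{T^2u\Delta}Y}+Y
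\lesssim\alpha m^2\sqrt{\frac{Tm}k}+Y .
\]

\emph{Lower bound.} Let $N=m-j\ge2$, and let $s$ be an integer nearest to $(N+1)/4$. Then $1\le s\le N/2$ and
\[
d_j\ge\alpha s(N+1-2s)\ge\alpha\Big(\frac{(N+1)^2}8-\frac12\Big)\ge\frac{\alpha N^2}8 .
\]
The term $j=0$ in Theorem~\ref{thm:general} gives $\Reg_T^*\gtrsim\alpha m^2\min\{T,\sqrt{Tm/k}\}$. This suffices for $u\le1$.

For $u\ge2$, take also $j=k+\lfloor u/2\rfloor-1$. Then $k\le j\le m-2$ and $N\ge u/2$. Since the gaps are nonincreasing, $w_k-w_{j+1}\ge\lfloor u/2\rfloor\Delta/u\ge\Delta/3$. By \eqref{eq:23} and Theorem~\ref{thm:general},
\[
\Reg_T^*\gtrsim\min\{\alpha u^2T,Y\}\gtrsim\min\{\alpha m^2T,Y\}.
\]
The last step is clear if $u>m/2$. If $u\le m/2$, it holds because $Y\lesssim\alpha u^2T^{2/3}$ by \eqref{eq:reg}. The larger of our two lower bounds has the claimed order.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:pl}]
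For PL and SL all gaps equal $1$, so $C_0=\alpha=1$ and $\Delta=m-k$. For DCG,
\[
a_n=\int_n^{n+1}\frac{\log2}{(1+x)\log^2(1+x)}\,dx\asymp\frac1{n\log^2(n+1)},
\]
and $a_n$ is decreasing. For $n\le n'$ we have $\log(n'+1)/\log(n+1)\le1+\log_2(n'/n)\lesssim(n'/n)^{1/4}$. So Assumption~\ref{ass} holds with a universal $C_0$. Finally,
\[
\alpha\asymp\frac1{m\log^2m},\qquad
\Delta=\frac{\log2\cdot\log\frac{m+1}{k+1}}{\log(k+1)\log(m+1)}\asymp\frac{\log(m/k)}{\log(2k)\log m}.
\]
Substituting these values in Theorem~\ref{thm:regular} gives \eqref{eq:pl} and \eqref{eq:dcg}.
\end{proof}

\section{Proofs for Section \ref{sec:pn}}

\begin{proof}[\bf Proof of Theorem \ref{thm:pn}]
The upper bound follows from \eqref{eq:trivial} and Theorem~\ref{thm:upper}(c). The choice $s=r$ shows that $d_0\ge r$, so Theorem~\ref{thm:general} gives $\Reg_T^*\gtrsim r\min\{T,\sqrt{Tm/k}\}$.

The logarithmic term is already present under full feedback. We include the standard argument in order to cover all $T$. Let $b=\min\{T,\lfloor\log_2(m/r)\rfloor\}\ge1$. Assign a string in $\{0,1\}^b$ to each object, using every string at least $r$ times. Split the rounds into intervals $I_1,\dots,I_b$, each of length at least $T/(2b)$. Draw independent fair bits $\xi_t$. For $t\in I_l$, let $R_t(i)$ be the sum modulo $2$ of $\xi_t$ and the $l$-th bit of object $i$.

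Every learner has expected total gain $nT/2$. Put $Y=\sum_l|\sum_{t\in I_l}(\xi_t-\frac12)|$. At least $r$ objects have total relevance $T/2+Y$, and at least $r$ have total relevance $T/2-Y$. If $n\le m/2$, select $r$ of the former. Otherwise, select all objects except $r$ of the latter. In both cases the expected gain in hindsight is $nT/2+r\E Y$.

A sum of $l$ independent fair signs has mean absolute value at least $\sqrt{l/2}$, by Khintchine's inequality. Thus $\E Y\ge\sqrt{bT}/4$, and $\Reg_T^*\gtrsim r\min\{T,\sqrt{T\log(m/r)}\}$. The larger of the two lower bounds has the order stated in \eqref{eq:pn}.
\end{proof}

\section{Proofs for Section \ref{sec:algo}}\label{app:algo}

\begin{proof}[\bf Proof of Lemma \ref{lem:ftrl}]
Fix $n$, and let $\Phi(Z,\beta)=\min_{x\in\mathcal H_n}\{Z\cdot x-\beta\Omega(x)\}$. This function is continuous and concave in $\beta\ge0$. For $\beta>0$ the minimizer is unique, so its derivative in $\beta$ is $-\Omega(x^n(Z,\beta))$. Hence
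\[
\sum_t\big[\Phi(Z_{t-1},\beta_{n,t})-\Phi(Z_{t-1},\beta_{n,t-1})\big]=-\Pi_n .
\]
First-order optimality of $x_t^n$ gives, for all $x\in\mathcal H_n$,
\[
Z_{t-1}\cdot x-\beta_{n,t}\Omega(x)\ge\Phi(Z_{t-1},\beta_{n,t})+\beta_{n,t}\sum_iB(x_i,x_{t,i}^n).
\]
Adding $\hat\ell_t\cdot x$ and minimizing over $x$ yields
\[
\Phi(Z_t,\beta_{n,t})-\Phi(Z_{t-1},\beta_{n,t})\ge\hat\ell_t\cdot x_t^n-\sum_i\psi_{\beta_{n,t}}(x_{t,i}^n,\hat\ell_{t,i}).
\]
Let $\sigma^*$ be a best ranking, and let $\chi^n$ be the indicator vector of $\sigma^*([n])$. We have $\Phi(0,0)=0$ and $\Phi(Z_T,\beta_{n,T})\le Z_T\cdot\chi^n$. The vector $f=\sum_na_n\chi^n$ lists the weights that $\sigma^*$ gives to the objects. Sum over $t$, and then over $n$ with weights $a_n$. Since $\hat\ell_{t,i}\underline p_{t,i}\le1$, we may use \eqref{eq:cert} to get
\[
\sum_t\hat\ell_t\cdot(\bar x_t-f)\le\sum_na_n\Pi_n+\sum_{t,i}v_{t,i}\hat\ell_{t,i}^2 .
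\]
Given the past, $\hat\ell_{t,i}$ has mean $1-R_t(i)$ and second moment at most $1/p_i(X_t)$. Both $\bar x_t$ and $f$ have coordinate sum $W(m)$, so the left side has expectation $\E\sum_tR_t\cdot(f-\bar x_t)$. The learner's conditional expected gain is $R_t\cdot X_tw$. Adding the inequalities $R_t\cdot(\bar x_t-X_tw)\le\sum_i(\bar x_{t,i}-(X_tw)_i)_+$ completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:value}]
The feasible set is convex, and it is nonempty by Lemma~\ref{lem:sample}. Since $v>0$, the sublevel sets of $J$ are compact, so a minimizer exists. We have $J(X)=\max_{\mu\in[0,1]^m}F(X,\mu)$, where
\[
F(X,\mu)=\mu\cdot(\bar x-Xw)+\sum_iv_i/p_i(X).
\]
The function $F$ is continuous, convex in $X$ and affine in $\mu$, and the cube is compact and convex. By the minimax theorem of \citet{S58}, $\min_XJ(X)=\sup_\mu\inf_XF(X,\mu)$.

Fix $\mu$ and label the objects so that $\mu_1\ge\dots\ge\mu_m$. Take the vector $q$ for this labeling, and let $X$ be the marginal matrix of the ranking in Lemma~\ref{lem:sample}. Then $X$ is feasible and $\sum_iv_i/p_i(X)\le V$. The partial sum $\sum_{i\le j}(\bar x-Xw)_i$ equals $c_j(Q_j)-\tau_j$ for $j<m$, and it is $0$ for $j=m$. Summation by parts gives
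\[
\mu\cdot(\bar x-Xw)=\sum_{j=1}^{m-1}(\mu_j-\mu_{j+1})\big(c_j(Q_j)-\tau_j\big)\le\lambda .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:upper}(a)]
For $0\le j<m$, define
\[
D_j=\sum_{n>j}a_n\min\{n-j,m-n\}=\sum_{1\le s\le(m-j)/2}(w_{j+s}-w_{m+1-s}).
\]
This agrees with \eqref{eq:trivial} at $j=0$, and $D_{m-1}=0$. The second expression gives $D_j\le Ld_j$ for $j\le m-2$. The first gives
\begin{equation}\label{eq:diff}
D_j-D_{j+1}=\sum_{n:\ n-r_n\le j<n}a_n\ge0 .
\end{equation}
Put
\[
\rho=L\B,\qquad\kappa=T/\rho^2,\qquad\eta=\sqrt L/\rho .
\]
We must show that $\Reg_T\le24L^{3/2}\rho$. By \eqref{eq:trivial}, we may assume $TD_0>2\sqrt L\rho$. Then $Td_0>\B$, so $\Lambda_0=d_0\sqrt{Tm/k}\le\B$. This implies
\begin{equation}\label{eq:A}
\kappa mD_0^2\le k .
\end{equation}

\emph{Step 1: observation rates with a small price.} We first show that
\begin{equation}\label{eq:rate}
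c_j\big(\kappa(m-j)D_j^2\big)\le\rho/T\qquad\text{for all }j .
\end{equation}
By \eqref{eq:A}, the argument is at most $k(m-j)/m$. Lemma~\ref{lem:price}(c) bounds the left side by $\kappa mD_j^2D_0/k\le D_j$, which settles the case $TD_j\le\rho$. Otherwise $Td_j>\B$, and so $\Lambda_j\le\B$. The infimum defining $\Lambda_j$ is then attained at some $Q$. This $Q$ satisfies $c_j(Q)\le\B/T$ and $Q\ge T(m-j)d_j^2/\B^2\ge\kappa(m-j)D_j^2$. Monotonicity of $c_j$ gives \eqref{eq:rate}.

We next enlarge the small values of $D_j$, so that the number of scales depends only on $m$. If $k<m$, let $j^*$ be the least $j\ge k$ with $w_{j+1}\le w_k/2$. Set
\[
\tilde D_j=\max\{D_j,M_j/m\},\qquad
M_j=\begin{cases}D_0,&j<k,\\ mw_k/2,&k\le j<j^*,\\ D_{j^*},&j\ge j^*.\end{cases}
\]
If $k=m$, only the first range occurs. In every range $D_j\le M_j$. In the middle range, $D_j\ge w_{j+1}>w_k/2$. So $\tilde D_j=D_j$ for $k\le j\le j^*$. It follows that $\tilde D_j$ is nonincreasing, with $\tilde D_0=D_0$. Since $\int_0^Mdz/\max\{z,M/m\}=L$ for all $M>0$, each range contributes at most $L$ to the sum
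\begin{equation}\label{eq:scales}
\sum_{j:\,D_j>0}\frac{D_j-D_{j+1}}{\tilde D_j}\le3L .
\end{equation}

Let $Q'_j=\kappa(m-j)D_j\tilde D_j$, which is at most $k(m-j)/m$. We claim that
\begin{equation}\label{eq:rate2}
c_j(Q'_j)\le\rho/T .
\end{equation}
If $\tilde D_j=D_j$, this is \eqref{eq:rate}. If $\tilde D_j>D_j$ and $j<k$, then $Q'_j\le\kappa mD_0^2/m^2\le1\le k-j$, so the price is zero. The remaining case is $\tilde D_j>D_j$ and $j>j^*$. Put $Q^*=\kappa(m-j^*)D_{j^*}^2$. Then $Q'_j\le Q^*/m^2\le1$, and Lemma~\ref{lem:price}(a) gives
\[
c_j(Q'_j)\le Q'_jw_k\le Q^*w_k/2\le c_{j^*}(Q^*)\le\rho/T .
\]

\emph{Step 2: the temperatures.} When $D_j>0$, let $b_j=1/(\eta\tilde D_j)$. This sequence is nondecreasing, and it is defined for all $j<n$ whenever $a_n>0$. Let
\[
N_n(\beta)=|\{j:0\le j<n,\ b_j>\beta\}| .
\]
We take $\beta_{n,t}$ to be the least positive $\beta\ge\beta_{n,t-1}$ such that
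\begin{equation}\label{eq:rule}
\Omega\big(x^n(Z_{t-1},\beta)\big)\ge4L\,N_n(\beta).
\end{equation}
On $\mathcal H_n$ we have $\Omega\le m\,\mathsf h(n/m)\le r_n\log(em/r_n)\le r_nL$. So \eqref{eq:rule} fails for $\beta<b_0$, and it holds for $\beta\ge b_{n-1}$. Its left side is continuous and nondecreasing in $\beta$, and its right side is right-continuous and nonincreasing. Hence $\beta_{n,t}$ exists, and $1/\beta_{n,t}\le1/b_0=\eta D_0$.

Condition \eqref{eq:rule} fails in the interior of each interval of integration in $\Pi_n$, and these interiors are disjoint. Therefore
\[
\Pi_n\le4L\int_0^\infty\min\{N_n(\beta),r_n\}\,d\beta=4L\sum_{j=n-r_n}^{n-1}b_j .
\]
By \eqref{eq:diff} and \eqref{eq:scales},
\begin{equation}\label{eq:pen}
\sum_na_n\Pi_n\le4L\sum_{j:\,D_j>0}b_j(D_j-D_{j+1})\le\frac{12L^2}\eta=12L^{3/2}\rho .
\end{equation}

\emph{Step 3: the certificate.} Fix a round. If $\xi$ is a Bernoulli variable with mean $x$, then
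\[
\psi_\beta(x,z)=\beta\log\E e^{-z(\xi-x)/\beta}\le x(1-x)z^2/\beta\qquad\text{for }0\le z\le\beta,
\]
because $e^y\le1+y+y^2$ for $y\le1$. So we may take
\[
v_i=\sum_n\frac{a_n}{\beta_n}x_i^n(1-x_i^n),\qquad\underline p_i=\eta D_0 .
\]
We claim that, for every labeling and every $0\le j<m$,
\begin{equation}\label{eq:key}
\sum_{i>j}v_i\le\eta\big(D_j\tilde D_j+2D_0\tau_j\big).
\end{equation}
Fix $n$ and write $\delta=\delta_{n,j}$. By \eqref{eq:delta}, cutoff $n$ contributes at most
\[
\frac{a_n}{\beta_n}\min\{(n-j)_++\delta,\ m-n\}
\]
to the left side. If $\delta\ge(n-j)_+$, this is at most $2\eta D_0a_n\delta$.

Otherwise $n>j$ and $\delta<n-j$. Put $y_i=1-x_i^n$ for $i\le j$ and $y_i=x_i^n$ for $i>j$. Then $\sum_iy_i=n-j+2\delta<3(n-j)$. Since $\mathsf h(y)\le y\log(e/y)\le y\log m+1/m$, we obtain
\[
\Omega(x^n)=\sum_i\mathsf h(y_i)\le3(n-j)\log m+1<4L(n-j).
\]
By \eqref{eq:rule}, $N_n(\beta_n)<n-j$. This forces $\beta_n\ge b_j$, since $b_j\le\dots\le b_{n-1}$. The contribution of cutoff $n$ is then at most
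\[
\eta\tilde D_j\,a_n\min\{n-j,m-n\}+\eta D_0a_n\delta .
\]
Summing over $n$ proves \eqref{eq:key}.

\emph{Step 4: an affordable vector.} Fix a labeling and let
\[
q_i^{(1)}=\min\Big\{1,\ \frac\kappa{4\eta}(m+1-i)v_i\Big\},\qquad q_i^{(2)}=2\eta D_0 .
\]
By \eqref{eq:key}, the tail sums of $q^{(1)}$ satisfy
\[
Q_j\le\tfrac14Q'_j+\tfrac12Q''_j,\qquad\text{where }Q''_j=\kappa(m-j)D_0\tau_j\le k(m-j)/m .
\]
In particular $Q_0\le k$. Lemma~\ref{lem:price}(c) and \eqref{eq:A} give $c_j(Q''_j)\le\kappa mD_0^2\tau_j/k\le\tau_j$. By \eqref{eq:rate2} and convexity, $q^{(1)}$ is $(\rho/T)$-affordable. Next, \eqref{eq:key} at $j=0$ gives $\sum_iv_i\le\eta D_0^2\le\eta/\kappa$. Therefore
\[
\sum_i\frac{v_i}{q_i^{(1)}}\le\sum_iv_i+\frac{4\eta}\kappa\sum_i\frac1{m+1-i}\le\frac{5L\eta}\kappa=\frac{5L^{3/2}\rho}T .
\]

Write $q_i^{(2)}=\theta k/m$, where $\theta=2\eta D_0m/k$. By \eqref{eq:A}, $\theta TD_0\le2\eta\rho^2=2\sqrt L\rho<TD_0$, so $\theta<1$. By Lemma~\ref{lem:price}(c), $q^{(2)}$ is $(2\sqrt L\rho/T)$-affordable.

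The average $q=(q^{(1)}+q^{(2)})/2$ is thus $(2\sqrt L\rho/T)$-affordable. It satisfies $q\ge\underline p$ and $\sum_iv_i/q_i\le10L^{3/2}\rho/T$. Lemma~\ref{lem:value} gives $J_t(X_t)\le12L^{3/2}\rho/T$ in every round. Together with \eqref{eq:pen} and Lemma~\ref{lem:ftrl}, this yields $\Reg_T\le24L^{3/2}\rho$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:upper}(b)]
On $\mathcal H_n$ we have $\Omega\le n\log(m/n)\le m-n$. Maximizing over all $x'\ge0$ in the definition of $\psi$ gives
\[
\psi_\beta(x,z)\le\beta x(e^{-z/\beta}-1+z/\beta)\le xz^2/\beta\qquad\text{for }z\ge0 .
\]
So $v_i=\sum_na_nx_i^n/\beta_n$ and $\underline p=0$ form a certificate.

Suppose first that $u\ge2$. Let $\beta=\sqrt{Tm/k}$ and $\beta'=\sqrt{Tu/Q}$. In every round, use the temperature $\beta$ for $n\le k$ and $\beta+\beta'$ for $n>k$. Since $\sum_{n>k}a_n=w_{k+1}$, we have
\[
\sum_na_n\Pi_n\le\beta\Gamma+\beta'\Gamma' .
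\]

Fix a round and a labeling. Put $z_i=\sum_{n\le k}a_nx_i^n$ and $z'_i=\sum_{n>k}a_nx_i^n$. Then $v_i=z_i/\beta+z'_i/(\beta+\beta')$ and $\sum_i(z_i+z'_i)=W(m)\le\Gamma$. We use three vectors.

First, let $q^{(1)}$ be the indicator vector of $[k]$. Its tail sums are $(k-j)_+$, so it is $0$-affordable.

Second, let $q_i^{(2)}=\min\{1,kz_i/(2\Gamma)\}$. Its total mass is at most $k/2$. For $n\le k$ we have $(n-j)_+\le n(k-j)_+/k$. So \eqref{eq:delta} gives $\sum_{i>j}z_i\le(k-j)_+\Gamma/k+\tau_j$, and hence
\[
Q_j\le(k-j)_++k\tau_j/(2\Gamma).
\]
The function $c_j$ vanishes up to $(k-j)_+$. Below $k/2$, each of its slopes is at most some $w_l$ with $l>k/2$, and $w_l\le W(m)/l\le2\Gamma/k$. Thus $c_j(Q_j)\le\tau_j$, and $q^{(2)}$ is $0$-affordable.

Third, let $q_i^{(3)}$ be $Q/u$ for $i>k$ and $0$ otherwise. Its tail sums are at most $Q$. By Lemma~\ref{lem:price}(a), it is $\lambda$-affordable for $\lambda=Qw_{k+1-\lceil Q\rceil}$.

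The average $q$ of the three vectors is positive and $\lambda$-affordable. Using $q^{(2)}$, $q^{(1)}$ and $q^{(3)}$ in turn,
\[
\sum_i\frac{z_i}{q_i}\le3\sum_i\Big(z_i+\frac{2\Gamma}k\Big)\le\frac{9\Gamma m}k,\qquad
\sum_{i\le k}\frac{z'_i}{q_i}\le3\Gamma,\qquad
\sum_{i>k}\frac{z'_i}{q_i}\le\frac{3u\Gamma'}Q .
\]
The last bound also uses $z'_i\le w_{k+1}$. Lemmas~\ref{lem:ftrl} and~\ref{lem:value} now give
\[
\Reg_T\le\beta\Gamma+\beta'\Gamma'+T\Big(\frac{12\Gamma m}{k\beta}+\frac{3u\Gamma'}{Q\beta'}+\lambda\Big),
\]
which is the stated bound.

If $u\le1$, there is no cutoff $n>k$. We use the temperature $\beta$ and the vector $q^{(2)}$ alone, which is then positive. This gives $\Reg_T\le\beta\Gamma+3T\Gamma m/(k\beta)=4\Gamma\sqrt{Tm/k}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:upper}(c)]
Let $M=\log(em/r)+5m/k$. By \eqref{eq:trivial}, we may assume $T\ge M$. Use the constant temperature $\beta=6\sqrt{T/M}\ge6$. There is a single cutoff, and we write $x=\bar x=x^n$. With $y_i$ defined from $x_i$ as in the statement, $\sum_iy_i=r$.

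On $\mathcal H_n$ we have
\[
\sum_i\mathsf h(x_i)\le r\log\frac{em}r,\qquad\sum_i\sqrt{y_i}\le\sqrt{rm},\qquad-\sum_ix_i\log x_i\le n\log\frac mn\le\sqrt{rm}.
\]
The last inequality follows from $n\log(m/n)\le\min\{\sqrt{nm},m-n\}$. Hence $\Pi_n\le\beta rM$. Also,
\begin{equation}\label{eq:curv}
-\omega''(x)=\frac1{x(1-x)}+A\Big(y^{-3/2}+\frac1x\Big).
\end{equation}
We shall find a certificate and a feasible $X$ with $Xw=x$ and $\sum_iv_i/p_i(X)\le3r/\beta$. Lemma~\ref{lem:ftrl} then gives
\[
\Reg_T\le\beta rM+3rT/\beta\le7r\sqrt{TM}.
\]

Systematic sampling, as in the proof of Lemma~\ref{lem:sample}, produces a set with any prescribed inclusion probabilities. Its size is their sum, rounded up or down. Draw a set $S$ of size $n$ with inclusion probabilities $x$, and place it in the top $n$ positions. This ensures $Xw=x$. Note also that for $z\ge0$, the maximum defining $\psi_\beta(x_i,z)$ is attained at some $x'\le x_i$.

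\emph{Case 1: $n\le m/2$.} For $x'\le x_i$, \eqref{eq:curv} gives $-\omega''(x')\ge1/x_i+Ax_i^{-3/2}$. So we may take
\[
v_i=\frac1{2\beta(1/x_i+Ax_i^{-3/2})},\qquad\underline p_i=0 .
\]
If $k<2n$, order $S$ uniformly at random. If $k\ge2n$, draw a set $O$ of size at most $k-n$ with inclusion probabilities $\min\{1,(k-n)x_i/n\}$, and place $O\setminus S$ directly after $S$. In both cases $p_i(X)\ge\min\{1,kx_i/(2n)\}$. Hence
\[
\sum_i\frac{v_i}{p_i(X)}\le\frac1{2\beta}\sum_i\Big(x_i+\frac{2n}{kA}\sqrt{x_i}\Big)\le\frac{3r}{2\beta}.
\]

\emph{Case 2: $n>m/2$.} Let $\pi(y)=\min\{1,\sqrt y/A\}$ and $\pi_i=\pi(y_i)$. Then $\sum_i\pi_i\le k$. When $x+y=1$ we have $x+y^{3/2}\ge x+y^2\ge\frac34$, so \eqref{eq:curv} gives $-\omega''(x)\ge1/(2xy\,\pi(y))$.

On the interval $(x_i-y_i)_+<x'\le x_i$ we have $1-x'\le2y_i$ and $\pi(1-x')\le\sqrt2\,\pi_i$. Thus, on this interval,
\[
-\beta\omega''(x')\ge\gamma_i:=\frac\beta{6x_iy_i\pi_i}.
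\]
Let $0\le z\le1/(x_i\pi_i)$. Since $\beta\ge6$, we have $z\le\gamma_iy_i$. If $x_i>y_i$, the concave objective defining $\psi_\beta(x_i,z)$ therefore has a nonnegative derivative at $x'=x_i-y_i$. So its maximum is always attained in $[(x_i-y_i)_+,x_i]$, and it is at most $z^2/(2\gamma_i)$. We may therefore take
\[
v_i=3x_iy_i\pi_i/\beta,\qquad\underline p_i=x_i\pi_i .
\]
Independently of $S$, draw a set $O$ of size at most $k$ with inclusion probabilities $\pi_i$. Place $S\cap O$ first within $S$. Then $p_i(X)\ge x_i\pi_i=\underline p_i$, and
\[
\sum_i\frac{v_i}{p_i(X)}\le\frac3\beta\sum_iy_i=\frac{3r}\beta .\qedhere
\]
\end{proof}

\end{document}
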